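# Convergence of Measurement-Based Multipath Routing: Counterexamples and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the theorem of Güven, La, Shayman and Bhattacharjee that their distributed routing algorithm, run with decreasing step sizes on a convex network cost, converges almost surely to an optimal rate assignment. The theorem is false as stated. Under each of their three network models we give a noiseless example with a unique optimum, to which the algorithm converges with probability zero.**

**We then recover the full conclusion, under the same assumptions and all three models, by adding two vanishing terms to the algorithm. Neither term requires extra measurements or communication. The proof consists of one estimate of a conditional mean and one scalar recursion. When the link costs are continuously differentiable in the rates, the same proof shows that the unmodified algorithm approaches the set of optimal solutions.**

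## I. Introduction

Güven, La, Shayman and Bhattacharjee [1] proposed an algorithm for balancing unicast and multicast traffic over the paths of an overlay network. It uses simultaneous perturbation stochastic approximation (SPSA) [2]: each source perturbs its rates at random and compares two noisy measurements of the cost of its own links. Their main result [1, Theorem 1] asserts convergence with probability 1 (w. p. 1) to a minimizer of a convex network cost that need not be differentiable. Nondifferentiability is inherent in multicast, because link loads involve maxima of rates.

Our aim is a simple proof of this result. However, **the result as printed is false**, so the statement has to be corrected before it can be proved. Under two of the three network models it fails for one source with three receivers, with the quadratic form of link cost, the Bernoulli perturbations and the step sizes used in the simulations of [1]. Under all three models it fails for two unicast sources that share a link with a piecewise linear cost. Even for smooth costs, the iterates need not have a limit.

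We keep the assumptions and the conclusion of [1, Theorem 1] and change the algorithm in two places. Each source takes its measurements around a slightly randomized rate assignment, and it adds a vanishing term that breaks ties between optimal solutions. For the unmodified algorithm we prove convergence to the solution set when the link costs are continuously differentiable in the rates. The smooth unicast case was treated earlier in [3].

Both modifications come from earlier work. Taking a small finite difference around a more coarsely randomized point is the double smoothing of Duchi, Jordan, Wainwright and Wibisono [4]. They bound the expected error of averaged iterates, and our Lemma 1 adapts their Lemma 2. The tie-breaking term is iterative Tikhonov regularization [5]. The closest scheme is that of Yousefian, Nedić and Shanbhag [6], who combine regularization with uniform smoothing for continuous monotone maps. Our comparison of a uniform law with its translate also appears there. Tatarenko and Kamgarpour [7] use regularization when only cost values are observed.

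The simplification lies in the convergence argument. The argument of [1], which follows [8] and [9], interpolates the iterates, establishes equicontinuity, extracts limits and studies a projected differential inclusion. The proofs in [6] and [7] track a moving sequence of regularized solutions and must control its increments. Colao and Foglia [10] treat smooth costs by comparison with a deterministic orbit, whose convergence needs a separate subsequence argument. Rando, Molinari, Villa and Rosasco [11] treat nonsmooth convex costs with a different estimator. They require the product of step size and perturbation size to be summable, which fails for the parameters used in [1]. We need none of these devices or conditions. A compactness inequality turns the classical squared-distance estimate [12] into a linear recursion of a familiar type [13], which we solve directly. Beyond elementary facts, we use only Rademacher's theorem (a Lipschitz function is differentiable almost everywhere) and the almost sure convergence of $L^2$-bounded martingales.

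Section II describes the network models, and Section III the two algorithms. Section IV states the results, and Section V concludes. The convergence proof occupies Appendices I and III. The counterexamples, which it does not use, are in Appendix II.

## II. Set-up and Network Models

We use the setting of [1]. There are finite sets $\mathcal L$ of links and $\mathcal S=\{1,\dots,S\}$ of sources. Source $s$ reaches its destinations $D^s$ either directly or through a core overlay node in $O^s_c$. Put $O^s=O^s_c\cup\{s\}$ and $N_s=|O^s|\ge2$. The rate from $s$ to $d\in D^s$ through $o\in O^s$ is $x^s_{o,d}$, and $x^s_o=\max_d x^s_{o,d}$. We write $x_s$ for the vector of rates of source $s$, and $x=(x_s,s\in\mathcal S)$.

Let $V^m_n$ be the default path from $m$ to $n$. Let $T^s_o$ be the multicast tree of session $s$ rooted at $o$, and $\hat V^o_d$ its branch to $d$. The load of link $l$ is

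$$x^l=\sum_{s\in\mathcal S}\Big(\sum_{o\in O^s_c:\,l\in V^s_o}x^s_o+\sum_{o\in O^s}F^l_{s,o}\Big),\qquad
F^l_{s,o}=\begin{cases}\sum_{d:\,l\in V^o_d}x^s_{o,d}&\text{under NM-I},\\ x^s_o\,\mathbf 1\{l\in T^s_o\}&\text{under NM-II},\\ \max_{d:\,l\in\hat V^o_d}x^s_{o,d}&\text{under NM-III},\end{cases}\tag{1}$$

where an empty maximum is zero. The three network models coincide for unicast sessions.

## III. Optimization Framework and the Algorithms

Let $r^s$ be the demand of source $s$, including its coding overhead, and define

$$\Theta(c)=\Big\{x:\ \sum_{o\in O^s}x^s_{o,d}=r^s\ \text{ and }\ x^s_{o,d}\ge c\ \text{ for all } s,o,d\Big\}.$$

The feasible set is $\Theta=\Theta(\nu)$, where $\nu>0$ is small enough that $N_s\nu<r^s$ for all $s$. It is a product of sets $\Theta_s$, one for each source, and each $\Theta_s$ is a product of simplices. The problem is

$$\min_{x\in\Theta}\ C(x),\qquad C(x)=\sum_{l\in\mathcal L}C_l(x^l).\tag{2}$$

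We denote its value by $C^\star$ and its solution set by $\Theta^\star$. Source $s$ observes only the partial cost $\Lambda_s(x)$, the sum of $C_l(x^l)$ over the links it uses. Thus $C-\Lambda_s$ does not depend on $x_s$.

### A. The original algorithm

Source $s$ has deterministic step sizes $a_s(k)>0$ and perturbation sizes $\xi_s(k)>0$. At iteration $k$ it draws a random vector $\Delta_s(k)$. Write $\Xi(k)\Delta(k)=(\xi_s(k)\Delta_s(k),s\in\mathcal S)$ and $\kappa_s=N_s/(N_s-1)$, and let $\Pi$ denote Euclidean projection. Both algorithms have the form

$$\hat g_{s,i}(k)=\kappa_s\,\frac{\Lambda_s\big(\Pi_{\Theta(0)}[z(k)+\Xi(k)\Delta(k)]\big)-\Lambda_s(z(k))+\mu^+_s(k)-\mu^-_s(k)}{\xi_s(k)\Delta_{s,i}(k)},\tag{3}$$

$$x_s(k+1)=\Pi_{\Theta_s}\big[x_s(k)-a_s(k)\big(\hat g_s(k)+\lambda_s(k)x_s(k)\big)\big],\tag{4}$$

where $\mu^\pm_s(k)$ are the measurement errors. The *original algorithm* has $z(k)=x(k)$ and $\lambda_s(k)=0$. As in [1, Appendix III], the temporarily perturbed rates in (3) need only be nonnegative. Our counterexamples are unaffected if they are projected onto $\Theta$ instead.

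### B. The corrected algorithm

Each source also draws $U_s(k)$ uniformly from $\Theta_s$, independently of the other sources, of $\Delta(k)$ and of the past. The *corrected algorithm* uses

$$z_s(k)=(1-\rho_s(k))\,x_s(k)+\rho_s(k)\,U_s(k),\qquad \rho_s(k)=\min\{1,\xi_s(k)^{1/2}\},\tag{5}$$

$$\lambda_s(k)=\xi_s(k)^{1/4}+\Big(\sum_{j=0}^k a_s(j)\Big)^{-1}.\tag{6}$$

In (5) a vanishing fraction of the traffic is split at random, so $z(k)$ is feasible. Both formulas are computed locally, and there are still two measurements per iteration.

## IV. Convergence of the Algorithms

Let $\mathcal F_k=\sigma(x(0),\dots,x(k))$ and $E_k=E[\,\cdot\mid\mathcal F_k]$. The assumptions of [1] are as follows.

**A1.** The link costs $C_l:[0,\infty)\to\mathbb R$ are convex, and $C$ is convex with bounded subdifferential on $\Theta$.

**A2.** The vector $\Delta(k)$ is independent of $\mathcal F_k$. Its entries are independent, have mean zero, take finitely many values and are uniformly bounded. The moments $E[\Delta_{s,i}(k)^{-1}]$ and $E[\Delta_{s,i}(k)^{-2}]$ are uniformly bounded.

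**A3.** $E[\mu_s^\pm(k)^2\mid\Delta(k),\mathcal F_k]$ is uniformly bounded, and $E[\mu_s^+(k)-\mu_s^-(k)\mid\Delta(k),\mathcal F_k]=0$.

**A4.** For all $s,s'$ we have $\sum_k a_s(k)=\infty$, $a_s(k)\to0$, $\sum_k(a_s(k)/\xi_s(k))^2<\infty$, $\xi_s(k)\to0$ and $\xi_s(k)/\xi_{s'}(k)\to1$.

**A5.** With $\hat a(k)=\max_s a_s(k)$, we have $\sum_k(\hat a(k)-a_s(k))<\infty$ and $a_s(k)/\hat a(k)\to1$ for all $s$.

Convexity of $C$ is implicit in Assumption A1 of [1], which refers to the convex subdifferential of $C$, and it is used in the argument there. It is automatic when the convex link costs are nondecreasing or all sessions are unicast.

The claim of [1, Theorem 1] is that under A1–A5 the original algorithm converges w. p. 1 to a point of $\Theta^\star$, under each network model and from every $x(0)\in\Theta$.

### A. Convergence

Define $\langle x,y\rangle=\sum_s\kappa_s^{-1}x_s^Ty_s$, with norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. Let $x^\star$ be the point of the compact convex set $\Theta^\star$ that minimizes $\|\cdot\|$. Our main result is the following.

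**Theorem 1:** *Suppose that A1–A5 hold. Take any of the three network models and any $x(0)\in\Theta$.*

*(a) The corrected algorithm satisfies $x(k)\to x^\star$ w. p. 1.*

*(b) If (5) is used with $\lambda_s(k)=0$, then $\operatorname{dist}(x(k),\Theta^\star)\to0$ w. p. 1.*

*(c) If every function $x\mapsto C_l(x^l)$ is continuously differentiable on the relative interior of $\Theta(0)$, then the original algorithm satisfies $\operatorname{dist}(x(k),\Theta^\star)\to0$ w. p. 1.*

*Proof:* See Appendix I. ∎

Part (c) covers unicast traffic with differentiable link costs. When (2) has a unique solution, (b) and (c) give convergence to it.

### B. Failure of the original statement

**Theorem 2:** *There are instances satisfying A1–A5, with nondecreasing link costs, symmetric two-valued perturbations and no measurement noise, in which the original algorithm behaves as follows.*

*(a) Under NM-I and NM-III, with one multicast source and link costs $(x^l/c^l)^2$, problem (2) has a unique solution $x^\star$, and $P(x(k)\to x^\star)=0$ from every initial point.*

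*(b) Under all three models, with two unicast sources and one nondifferentiable link cost, the same conclusion holds.*

*(c) Under all three models, with two unicast sources, polynomial link costs and suitable $x(0)$, $a_s(k)$ and $\xi_s(k)$, the sequence $x(k)$ has no limit with positive probability.*

*In (a) and (b), the sources may use any common sequences $a(k)$ and $\xi(k)$ that satisfy A4 with $\xi(k)$ nonincreasing.*

*Proof:* See Appendix II. ∎

Hence the smoothness hypothesis of Theorem 1(c) cannot be dropped, and its conclusion cannot be improved to convergence to a point.

The gap in [1] is in the proof of its Lemma 1. The subgradient chosen in its equation (20) depends on $\Delta(k)$, but equation (22) treats it as a constant when averaging over $\Delta(k)$. At a nondifferentiable point, the true average need not be close to any subgradient.

*Remark:* The description in [1] also lets a source redraw a perturbation that leaves its rates unchanged, although this breaks the independence in A2. Appendices II and III show that Theorem 2 remains true under this rule, and that Theorem 1 does too when the perturbation laws do not depend on $k$. Only the weights in $\langle\cdot,\cdot\rangle$ change.

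## V. Conclusion

With discrete perturbations, the SPSA estimate can have a persistent bias where the network cost is not differentiable, and this invalidates the decreasing step size theorem of [1]. Randomizing the measurement point removes the bias in the limit, and a vanishing regularization selects one solution. With these changes, almost sure convergence under A1–A5 follows from a single scalar recursion. We have not examined the constant step size result of [1].

## Appendix I: Proof of Theorem 1

Throughout, $k$ is large. We abbreviate $x=x(k)$, $a=\hat a(k)$ and $\xi=\max_s\xi_s(k)$. Until the last paragraph, all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic. The following lemma contains all that we need about the estimate (3).

**Lemma 1:** *In each case of Theorem 1, $E_k\hat g=O(1)$ and $E_k|\hat g|^2=O(\xi^{-2})$. Moreover, there are positive constants $\varepsilon_k\to0$ such that*

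$$\langle E_k\hat g,\,x-y\rangle\ \ge\ C(x)-C(y)-\varepsilon_k\qquad\text{for all }y\in\Theta.\tag{7}$$

*When (5) is used, $\varepsilon_k=O(\xi^{1/2})$.*

*Proof:* See Appendix III. ∎

Let $t_k=\sum_{j\le k}a_1(j)$. In case (a) put $\theta_k=\lambda_1(k)$. In cases (b) and (c) put $\theta_k=\varepsilon_k^{1/2}+1/t_k$. Then $\theta_k\to0$ and $\varepsilon_k=o(\theta_k)$. Also $\sum_k\hat a(k)\theta_k=\infty$, because $\sum_{k=m+1}^n a_1(k)/t_k\ge1-t_m/t_n\to1$ for every $m$.

If $\varphi$ is continuous on $\Theta$ and $\varphi\le0$ on $\Theta^\star$, then

$$C(x)-C^\star\ \ge\ \theta_k\,\varphi(x)-o(\theta_k)\qquad\text{uniformly on }\Theta.\tag{8}$$

Indeed, for any $\delta>0$ the left side is bounded away from zero on the compact set $\{\varphi\ge\delta\}$. It is therefore at least $\theta_k(\varphi-\delta)$ everywhere on $\Theta$ once $k$ is large.

Let $d_s=\hat g_s+\lambda_sx_s$ be the direction in (4). We choose a function $V$ and an $\mathcal F_k$-measurable point $y\in\Theta^\star$ so that

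$$\langle E_kd,\,x-y\rangle\ \ge\ \theta_kV(x)-o(\theta_k).\tag{9}$$

- In cases (b) and (c), let $V$ be the squared $\|\cdot\|$-distance to $\Theta^\star$, and let $y$ be the point of $\Theta^\star$ nearest to $x$. Then (9) follows from (7) and (8) with $\varphi=V$.
- In case (a), let $y=x^\star$ and $V(x)=\|x-x^\star\|^2$. Use (7) and (8) with $\varphi(x)=-\langle x^\star,x-x^\star\rangle$, which is nonpositive on $\Theta^\star$ by the minimality of $\|x^\star\|$. By A4 and A5, $\lambda_s(k)/\theta_k\to1$, so the terms $\lambda_sx_s$ contribute $\theta_k\langle x,x-x^\star\rangle+o(\theta_k)$. Adding the two contributions gives (9).

Put $V_k=V(x(k))$ and $b_k=2a\theta_k$. In all cases $V_k=\|x-y\|^2$ and $V_{k+1}\le\|x(k+1)-y\|^2$. Each $\Pi_{\Theta_s}$ is nonexpansive, so

$$\begin{aligned}E_kV_{k+1}&\le V_k-2\sum_s a_s\kappa_s^{-1}(E_kd_s)^T(x_s-y_s)+a^2E_k\|d\|^2\\&\le(1-b_k)V_k+o(b_k)+\beta_k.\end{aligned}\tag{10}$$

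Here we replaced each $a_s$ by $a$ and used (9). The error $\beta_k=O\big(\sum_s(a-a_s)+a^2/\xi^2\big)$ is summable by A4 and A5.

Since $V$ is Lipschitz on $\Theta$, the martingale differences $m_k=V_{k+1}-E_kV_{k+1}$ satisfy

$$E\,m_k^2\le E(V_{k+1}-V_k)^2=O(a^2/\xi^2).$$

Hence $\sum_k(m_k+\beta_k)$ converges w. p. 1.

Fix an outcome for which this series converges, and set $W_k=V_k+\sum_{j\ge k}(m_j+\beta_j)$. Then $W_k-V_k\to0$, and (10) gives $W_{k+1}\le(1-b_k)W_k+o(b_k)$. Thus, for every $\delta>0$ and all large $k$,

$$W_{k+1}-\delta\le(1-b_k)(W_k-\delta).$$

Since $b_k\to0$ and $\sum_kb_k=\infty$, it follows that $\limsup W_k\le\delta$. Therefore $V_k\to0$, which proves all three parts. ∎

## Appendix II: Proof of Theorem 2

Each example has one core node $o$, demands $r^s=2$ and $\nu<1/2$. Each source-destination pair $j$ sends $u_j$ through $o$ and $2-u_j$ over a direct link, so the vector $u$ determines $x$. Default paths are single links, and multicast trees are stars.

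The perturbations of source $s$ are $\pm\sigma_s$ with equal probabilities. For a pair $j$ belonging to $s$, let $\eta_j$ be the perturbation of the overlay rate minus that of the direct rate, divided by $2\sigma_s$. The $\eta_j$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. As long as no lower bound on the rates is active, the perturbation moves $u_j$ by $\xi_s\sigma_s\eta_j$, and (3)–(4) become

$$u_j(k+1)=u_j(k)-a_s(k)G_j(k),\qquad G_j=\frac{2\eta_j}{\sigma_s}\cdot\frac{\Lambda_s(\text{perturbed }u)-\Lambda_s(u)}{\xi_s}.\tag{11}$$

For (a) and (b) we use the following drift criterion.

**Lemma 2:** *Let $a_k,\xi_k$ satisfy A4 with $\xi_k$ nonincreasing. Let $Q$ be an orthogonal projection of $\mathbb R^m$, and let $h:\operatorname{range}Q\to\mathbb R^m$ be bounded and continuous. Let $v_k$ be a bounded adapted sequence such that, whenever $k$ is large and $|v_k|$ is small,*

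$$v_{k+1}=v_k-a_kG_k,\qquad G_k=O(1),\qquad E_kG_k=h(Qv_k/\xi_k)+O(|v_k|+\xi_k).$$

*Suppose that for some $w_0\in\operatorname{range}Q$ and $c>0$,*

$$h(w_0)\ne0,\qquad (w-w_0)^Th(w)\ge c\min\{|w-w_0|,|w-w_0|^2\}\quad\text{for all }w\in\operatorname{range}Q.\tag{12}$$

*Then $P(v_k\to0)=0$.*

*Proof:* Put $e=h(w_0)$ and, for a constant $M>0$,

$$\Phi(v,\xi)=e^Tv+M\Big(\sqrt{|Qv-\xi w_0|^2+\xi^2}+|w_0|\,\xi\Big).$$

This function is nondecreasing in $\xi$. Its gradient in $v$ is bounded, and its Hessian in $v$ has norm at most $M/\xi$. With $w=Qv/\xi$,

$$\nabla_v\Phi^Th(w)=e^Th(w)+M\,\frac{(w-w_0)^Th(w)}{\sqrt{1+|w-w_0|^2}}.$$

The first term is bounded, and it is at least $|e|^2/2$ in a neighborhood of $w_0$. By (12), the fraction is nonnegative, and it is bounded away from zero outside that neighborhood. For large $M$ the sum is therefore at least $|e|^2/2$ for all $w$.

A4 implies $a_k/\xi_k\to0$. By Taylor's formula, there are a ball $B$ about $0$ and an index $k_0$ such that

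$$E_k\Phi(v_{k+1},\xi_{k+1})\le\Phi(v_k,\xi_k)-a_k|e|^2/4\qquad\text{if }k\ge k_0\text{ and }v_k\in B.$$

For $n\ge k_0$, let $\tau$ be the first $k\ge n$ with $v_k\notin B$. Since $\Phi(v_k,\xi_k)$ is bounded, summation gives $\sum_{k\ge n}a_kP(\tau>k)<\infty$. As $\sum_ka_k=\infty$, we get $P(\tau=\infty)=0$. This holds for every $n$, so w. p. 1 the sequence is outside $B$ infinitely often. ∎

### A. One multicast source

Take a source $s$ with receivers $d_1,d_2,d_3$ and $\sigma_s=1$. At load $t$, the link $s\to o$ costs $3t^2$, each link $o\to d_j$ costs $t^2$, and each link $s\to d_j$ costs $2t^2$. Under NM-I and NM-III their loads are $\max u$, $u_j$ and $2-u_j$. With $v=u-\mathbf 1$,

$$\Lambda_s=C=12+f(v)+3(\max v)^2+3|v|^2,\qquad f(v)=6\max v-2\sum_jv_j\ge0.$$

Thus $v=0$ is the unique solution.

Let $Q$ project onto $\mathbf 1^\perp$. The function $f$ is Lipschitz and positively homogeneous, and it is unchanged by adding multiples of $\mathbf 1$. So (11) has the form required in Lemma 2, with

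$$h(w)=2E\big[\eta\,(f(w+\eta)-f(w))\big]=12\,E[\eta\max(w+\eta)]-2\cdot\mathbf 1.$$

We verify (12) with $w_0=0$. Since $E\max(\eta_2,\eta_3)=\frac7{16}-\frac1{16}=\frac38$, we have $E[\eta_1\max\eta]=\frac14(1-\frac38)=\frac5{32}$. Hence

$$h(0)=-\tfrac18\cdot\mathbf 1\ne0.$$

By contrast, the coordinates of every subgradient of $f$ sum to zero.

Next, let $\eta'$ be $\eta$ with entries $i$ and $j$ exchanged. By symmetry,

$$h_i(w)-h_j(w)=12\,E\big[(\eta_i-\eta_j)_+\big(\max(w+\eta)-\max(w+\eta')\big)\big].$$

The integrand is nonnegative if $w_i\ge w_j$. For $w\ne0$ in $\mathbf 1^\perp$, let $w_i$ be the largest entry and $w_j$ the smallest, and put $\delta=w_i-w_j\ge|w|$. The outcome in which $\eta_i=1$ and the other entries are $-1$ has probability $1/64$. It alone contributes $\frac38\min\{\delta,2\}$ to $h_i-h_j$. Therefore

$$w^Th(w)=\tfrac13\sum_{p<q}(w_p-w_q)\big(h_p(w)-h_q(w)\big)\ge\tfrac18\,\delta\min\{\delta,2\}.$$

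Lemma 2 now proves (a).

### B. Two unicast sources with a nondifferentiable cost

Sources $1$ and $2$ have a common destination $d$, with $\sigma_1=1$ and $\sigma_2=2$. The links $s\to o$ cost nothing. At load $t$, the shared link $o\to d$ costs $32(t-2)_+$, and each link $s\to d$ costs $\frac32t^2$. With $v=u-\mathbf 1$,

$$C=3+32(v_1+v_2)_+-3(v_1+v_2)+\tfrac32|v|^2,$$

so $v=0$ is the unique solution.

Let $Q$ project onto the span of $\mathbf 1$, and write $w=(\zeta/2,\zeta/2)$. Then (11) has the form required in Lemma 2, with

$$h_1=16\,E\big[(\zeta+2\eta_2+1)_+-(\zeta+2\eta_2-1)_+\big]-3,$$
$$h_2=8\,E\big[(\zeta+\eta_1+2)_+-(\zeta+\eta_1-2)_+\big]-3.$$

Both functions are bounded, continuous and nondecreasing in $\zeta$. For $-3\le\zeta\le-1$,

$$h_1=4\zeta+9,\qquad h_2=2\zeta+3+4(\zeta+2)_+.$$

At $w_0=(-1,-1)$ we have $\zeta=-2$ and $h=(1,-1)\ne0$. The sum $h_1+h_2$ vanishes there and has slope at least $6$ on $[-3,-1]$. Since $(w-w_0)^Th=\frac12(\zeta+2)(h_1+h_2)$, condition (12) holds. This proves (b).

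### C. Two unicast sources with smooth costs

Keep the previous network and take $\sigma_1=\sigma_2=1$. Let $o\to d$ cost $t^3$, and let each $s\to d$ cost $12t$. Write $Y=u_1+u_2$. The solutions are the feasible points with $Y=2$. If $s'$ denotes the other source, (11) gives

$$E_kG_s=3(Y^2-4)+\xi_s^2+\tfrac32\,\xi_{s'}^2.\tag{13}$$

Start at $u(0)=\mathbf 1$. For a small $\gamma>0$ and $n=k+1$, take

$$a_1=a_2=a=\gamma n^{-3/4},\qquad\xi_1^2=\gamma n^{-1/5},\qquad\xi_2^2=\xi_1^2+\tfrac\gamma2\,n^{-1/4}\cos(\log n).$$

These sequences satisfy A4 and A5. By comparison with an integral,

$$B_k:=\tfrac12\sum_{j<k}a(j)\big(\xi_2(j)^2-\xi_1(j)^2\big)=\tfrac{\gamma^2}4\big(\sin(\log k)+\text{const}+o(1)\big).$$

Thus $B_k=O(\gamma^2)$, and $B_k$ has no limit.

Let $\tau$ be the first $k$ with $|u(k)-\mathbf 1|>1/4$. For small $\gamma$, no lower bound is active before $\tau$, and $G$ is bounded uniformly in $\gamma$. By (13), the sequence $M_k=u_1(k)-u_2(k)+B_k$, stopped at $\tau$, is a bounded martingale and so converges. Hence $u(k)$ has no limit almost surely on $\{\tau=\infty\}$.

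It remains to show that this event has positive probability. Put $H_k=(Y(k)-2)^2+M_k^2$. For $k<\tau$, (13) and completion of the square give

$$E_kH_{k+1}-H_k=-2a(Y-2)\big[6(Y+2)(Y-2)+O(\xi_1^2)\big]+O(a^2)\le O(a\xi_1^4+a^2).$$

The last bound sums to $O(\gamma^2)$. We have $H_0=0$, and $H_\tau\ge1/16$ on $\{\tau<\infty\}$ when $\gamma$ is small. So $P(\tau<\infty)=O(\gamma^2)$, which proves (c). ∎

*Redrawing.* In (a), the redrawing rule conditions on $\eta\ne0$, which multiplies $h$ by $8/7$. In (b) and (c), it makes $\eta_1,\eta_2$ independent fair signs. In (b), $h$ remains bounded and nondecreasing, and it equals $(16\zeta+42,\,8\zeta+18)$ on $[-3,-1]$. Thus (12) holds at $\zeta=-5/2$. In (c), the right side of (13) becomes $6(Y^2-4)+2\xi_s^2+6\xi_{s'}^2$, and the argument applies with $8B_k$ in place of $B_k$.

## Appendix III: Proof of Lemma 1

Let $T$ be the linear space parallel to the affine hull of $\Theta$, and let $P_T$ be the orthogonal projection onto it. Gradients and volumes are taken within this affine hull, so gradients lie in $T$.

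On $\Theta(\nu/2)$, each load in (1) is Lipschitz. It is either identically zero or confined to a compact subinterval of $(0,\infty)$, where the convex function $C_l$ is Lipschitz. Hence $C$ and all $\Lambda_s$ are Lipschitz on $\Theta(\nu/2)$, and their gradients exist almost everywhere and are bounded.

Write $z=z(k)\in\Theta$. By A2, $|\Xi\Delta|\le K\xi$ for a constant $K$. For large $k$ we have $K\xi<\nu/2$, so the perturbed point in (3) is $z+P_T\Xi\Delta\in\Theta(\nu/2)$. The cost difference in (3) is then $O(\xi)$, and A2–A4 give $E_k|\hat g|^2=O(\xi^{-2})$.

Put $q^s=E_k\nabla\Lambda_s(z)$. We claim that there are constants $\omega_k\to0$ such that

$$|E_k\nabla\Lambda_s(z+v)-q^s|\le\omega_k\qquad\text{for every fixed }v\in T\text{ with }|v|\le K\xi.\tag{14}$$

In case (c), this is uniform continuity of the gradient on $\Theta(\nu/2)$.

When (5) is used, $z$ is conditionally uniform on a product $Z$ of simplices. Each simplex is given by lower bounds on $N_s$ rates whose sum exceeds the sum of those bounds by $\rho_s(r^s-N_s\nu)$. This slack has order $\xi^{1/2}$. The set $Z\cap(Z+v)$ has the same form, with each slack reduced by $O(\xi)$. The volume of each simplex is proportional to a fixed power of its slack, so the intersection contains a fraction $1-O(\xi^{1/2})$ of $Z$. Since the gradient is bounded, (14) holds with $\omega_k=O(\xi^{1/2})$.

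Integration along a segment, with Fubini's theorem and (14), gives

$$E_k[\Lambda_s(z+v)-\Lambda_s(z)]=\int_0^1v^TE_k\nabla\Lambda_s(z+tv)\,dt=v^Tq^s+O(\xi\omega_k).$$

Since $\Delta$ is independent of $(\mathcal F_k,z)$, we may condition on it and take $v=P_T\Xi\Delta$. Then $v^Tq^s=(\Xi\Delta)^Tq^s$, and $q^s$ does not depend on $\Delta$. Divide by $\xi_s\Delta_{s,i}$ and average over $\Delta$. The ratio of two distinct entries of $\Delta$ has mean zero by A2, and the noise term has mean zero by A3. Therefore

$$\kappa_s^{-1}E_k\hat g_{s,i}=(q^s)_{s,i}+O(\omega_k)=\big(E_k\nabla C(z)\big)_{s,i}+O(\omega_k),\tag{15}$$

where the second equality holds because $C-\Lambda_s$ does not depend on $x_s$. In particular, $E_k\hat g=O(1)$.

Finally, convexity and the Lipschitz bound give, for all $y\in\Theta$,

$$\nabla C(z)^T(x-y)\ge C(z)-C(y)-O(|z-x|)\ge C(x)-C(y)-O(|z-x|).$$

Here $|z-x|=O(\xi^{1/2})$. Applying $E_k$ and using (15), we obtain (7) with $\varepsilon_k=O(\omega_k+\xi^{1/2})$. ∎

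*Redrawing.* Suppose that the perturbation laws do not depend on $k$, that A2 holds for the raw draws, and that A3 holds for the accepted ones. For large $k$, source $s$ rejects exactly the draws for which its block of $P_T\Delta$ is zero. This event has a fixed probability $p_s<1$. The blocks of $P_T\Delta$ remain independent and centered, and the rejected draws contribute nothing to the source's own linear term. Thus (15), and with it Theorem 1, holds with $\kappa_s/(1-p_s)$ in place of $\kappa_s$ in (15) and in the inner product.
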